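\documentclass[preprint,11pt,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}

\begin{document}

\begin{frontmatter}

\title{\textbf{From Fixed-Sample to Random Central Limit Theorems for the Gini Index and Other Quasi-Concave or Quasi-Convex Estimators}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A random central limit theorem needs two ingredients: a fixed-sample limit law, and Anscombe's condition of uniform continuity in probability. The second is normally verified estimator by estimator. We show that, for a large class of estimators, it follows from the first. Let $T_n$ be a functional of the average of $n$ independent and identically distributed observations, such as a weighted empirical distribution. Suppose that $r_n(T_n-\theta)$ converges in law, where $r_n$ is regularly varying with positive index. Then Anscombe's condition holds if the functional is convex or concave. It also holds if the functional is quasi-convex (quasi-concave) and the limit is negative (positive) with positive probability. No smoothness or moment condition is needed, and the limit need not be normal. The class contains the Gini index, Lorenz ordinates, quantiles, entropies and transport costs. A version for exchangeable arrays covers stratified surveys whose clusters are drawn by simple random sampling without replacement. For independent observations we further show that a centred nondegenerate normal limit at rate $\sqrt n$ suffices for consistent and first-order efficient bounded-width intervals, and that for convex functionals it forces asymptotic linearity. Counterexamples show that the sign condition cannot be dropped and that linearity can fail under quasi-convexity.
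\end{abstract}

\end{frontmatter}

\section{Introduction}\label{S1}

The Gini index of an income distribution $F$ on $(0,\infty)$ with mean $\mu(F)$ is
\begin{equation}\label{gini}
G(F)=\frac{1}{\mu(F)}\int_0^\infty F(y)\{1-F(y)\}\,dy .
\end{equation}
The sample size that gives a confidence interval of prescribed width for $G(F)$ depends on an unknown variance. Following \cite{CR}, one therefore lets the data decide when to stop. Such procedures were developed for the Gini index by \cite{CD} under simple random sampling, by \cite{Darku} under stratified cluster sampling, and by \cite{SCH} under a design that also divides each cluster into affluent and non-affluent households.

The fixed-sample limit law of the estimator is usually available; for complex surveys see \cite{Bh}. The difficulty is to keep that law when the sample size is random. For an estimator $T_n$ with rate $r_n$, \cite{Ans} showed that it suffices to have \emph{uniform continuity in probability}:
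\begin{equation}\label{ucip}
\lim_{\delta\downarrow0}\limsup_{n\to\infty}P\Big\{\max_{|k-n|\le\delta n}r_n|T_k-T_n|>\varepsilon\Big\}=0\qquad\text{for every }\varepsilon>0 .
\end{equation}
\cite{Ald78} showed that a condition of this form is also necessary if all asymptotically constant random sample sizes are to be allowed. For variants, see \cite{Berti}.

Condition \eqref{ucip} concerns the whole path of the estimator, and it is usually derived from an expansion with a uniformly controlled remainder. This is the route for U-statistics \citep{Spr} and for Hadamard differentiable functionals \citep{GH}. General theories of random indices and sequential stopping take a functional limit theorem as a hypothesis \citep{DR,GW,BGY}. For the Gini index, \cite{SCH} work under fifteen regularity conditions and treat the mean, the quantiles and the integrated Lorenz function in turn. Their Lemma~7 asserts that a remainder of order $o_P(n^{-1/2})$ is always uniformly continuous in probability. As stated, this is false (Section~\ref{S61}). It does, however, raise a natural question: for which estimators do fixed-sample limits alone imply \eqref{ucip}?

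\subsection{Contribution of this article}

We show that one elementary property of the Gini index is enough. When two populations are pooled, the index is at least the smaller of the two separate indices; in other words, $G$ is quasi-concave.

Our main result, Theorem~\ref{T1}, concerns independent and identically distributed (i.i.d.) observations and rates that are regularly varying with positive index. It states that a fixed-sample limit law implies \eqref{ucip} for every convex or concave functional. The same holds for every quasi-convex or quasi-concave functional, under a sign condition that any centred nondegenerate normal limit satisfies. Any fixed-sample theorem of this kind is therefore also a random-sample-size theorem, however it was proved. Theorem~\ref{T2} is a version for exchangeable arrays, which allows growing frames and simple random sampling of clusters without replacement. The quasi-convex case rests on a finite-sample inequality for convex sets in any dimension (Theorem~\ref{T3}).

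Two further results concern i.i.d.\ observations and the rate $\sqrt n$. For convex functionals, a limit with mean zero forces an influence function to exist and gives a Brownian limit process (Theorem~\ref{T4}). For quasi-convex functionals with a centred nondegenerate normal limit, we obtain consistent and first-order efficient sequential intervals with no further assumption (Theorem~\ref{T5}). Linearization could not give the latter result: we construct a quasi-convex estimator that is exactly normal for every $n$ but has neither an influence function nor a Brownian limit.

The closest earlier results known to us are those of \cite{Loy} and \cite{Ald89}, who deduce tightness of martingales from their finite-dimensional limits. We assume only one-dimensional limits, and our estimators need not be integrable, let alone martingales. In Gaussian space, \cite{DNS} relate the total influence of a symmetric convex set to the growth of its measure under dilation. Theorem~\ref{T3} is similar in spirit, with sample size in place of dilation, and needs neither normality nor symmetry. Its proof uses an argument of \cite{Peres} on weighted majorities.

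Section~\ref{S2} gives the designs, notation and assumptions, and Section~\ref{S3} the procedures. The results are stated in Section~\ref{S4} and applied in Section~\ref{S5}. Section~\ref{S6} contains the counterexamples and Section~\ref{S7} concludes. The theorems are proved in the Appendix.

\section{Complex survey design and the class of estimators}\label{S2}

The population has $M$ households in $S$ strata, and stratum $s$ has $H_s$ clusters. Cluster $c$ of stratum $s$ has $M_{sc}$ households, of which $M_{scb}$ lie in sub-stratum $b$. Each time a cluster is drawn, $k_0$ households are sampled at random from each of its sub-strata, independently of all other selections. Let $\nu_{sc}$ be the measure that puts weight $M_{scb}/k_0$ at each income sampled from sub-stratum $b$.

The sample grows in \emph{rounds}, each of which takes a fixed number $\ell_s$ of clusters from stratum $s$. We consider two ways of drawing them.

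\smallskip
\noindent\textbf{Design I.} Clusters are drawn with replacement, with probabilities $p_{sc}=M_{sc}/\sum_{c'}M_{sc'}$. The number of available rounds is $R=\infty$.

\noindent\textbf{Design II.} Clusters are drawn by simple random sampling without replacement, independently in each stratum. Here $p_{sc}=1/H_s$ and $R=\min_s\lfloor H_s/\ell_s\rfloor$.
\smallskip

Round $i$ yields the random measure
\[
Z_i=\frac1M\sum_{s=1}^S\ \sum_{c\text{ drawn in round }i}\frac{\nu_{sc}}{\ell_sp_{sc}},
\]
whose expectation is the income distribution $F$. The weighted empirical distribution $\widehat F_n$ after $n$ rounds is the average of $Z_1,\dots,Z_n$, divided by its total mass. Under Design~I the $Z_i$ are i.i.d.\ probability measures, and taking $\ell_s$ proportional to $H_s$ gives the design and weights of \cite{SCH}. The $Z_i$ are also i.i.d.\ if the clusters of each stratum are independent draws from a superpopulation. Under Design~II they are exchangeable. An ordinary random sample $X_1,X_2,\dots$ corresponds to the point masses $Z_i=\delta_{X_i}$.

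\medskip
\noindent\textbf{Notations:}

\noindent N1. In general, the $Z_i$ take values in a convex subset $\mathcal Z$ of a real vector space, equipped with a $\sigma$-field. A \emph{functional} is a map $T:\mathcal Z\to\mathbb R$ such that $T((z_1+\dots+z_k)/k)$ is measurable in $(z_1,\dots,z_k)$ for every $k$. No topology is used.

\noindent N2. $T$ is \emph{quasi-convex} if every set $\{T\le x\}$ is convex, and \emph{quasi-concave} if $-T$ is quasi-convex. For functionals of a distribution, both properties are preserved when the argument is a measure divided by its total mass.

\noindent N3. We write $[k]=\{1,\dots,k\}$ and $(j,k]=[k]\setminus[j]$. For a finite nonempty index set $A$, put $\bar Z_A=|A|^{-1}\sum_{i\in A}Z_i$, $T_A=T(\bar Z_A)$ and $T_k=T_{[k]}$. For a real vector $f$, put $f(A)=\sum_{i\in A}f_i$, and let $\|f\|$ be its Euclidean norm.

\medskip
\noindent\textbf{Assumptions:}

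\noindent AN1. $Z_1,Z_2,\dots$ are i.i.d.

\noindent AN2. $r_n(T_n-\theta)\xrightarrow{d}Y$ for a constant $\theta$ and a real random variable $Y$. The sequence $r_n>0$ is regularly varying with index $\beta>0$, so that $r_k/r_n\to t^\beta$ when $k/n\to t>0$.

\noindent AN3. For each $n$, the variables $Z_{n,1},\dots,Z_{n,R_n}$ are exchangeable, where $R_n\le\infty$ and $\liminf R_n/n>1$. The functional may depend on $n$. For some constants $r_n>0$ and $\theta_n$, put $Y_{n,k}=r_n\{T(\bar Z_{n,[k]})-\theta_n\}$. For each $t\in(0,1]$ there is a law $\Lambda_t$ on $\mathbb R$ such that $Y_{n,k(n)}\xrightarrow{d}\Lambda_t$ for every nonrandom sequence with $k(n)/n\to t$.

\noindent AN4. For disjoint $A,B\subset[R_n]$ of the same size $d$ and every bounded functional $\varphi$,
\[
\Cov\{\varphi(\bar Z_{n,A}),\varphi(\bar Z_{n,B})\}\le\frac{d}{R_n-d}\Var\varphi(\bar Z_{n,A}).
\]

Assumptions AN1--AN2 describe a fixed population, and AN3--AN4 are used in their place for a sequence of populations. Both AN2 and AN3 involve one nonrandom sample size at a time. Assumption AN4 is trivial for independent rounds and always holds under Design~II (Lemma~\ref{L1}).

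\section{Sequential Procedures}\label{S3}

Suppose that AN1 holds and that $\sqrt n(T_n-\theta)\xrightarrow{d}N(0,\xi^2)$ with $\xi>0$. Let $\Phi$ be the standard normal distribution function and $z_{\alpha/2}=\Phi^{-1}(1-\alpha/2)$. If $\xi$ were known, a normal interval of level $1-\alpha$ and width $\omega$ would need
\[
C=\lambda\xi^2\quad\text{rounds},\qquad\text{where }\lambda=4z_{\alpha/2}^2/\omega^2 .
\]
Given an estimator $V_n\ge0$ of $\xi$, let $I_n$ be the interval $T_n\pm z_{\alpha/2}V_n/\sqrt n$. Fix $\gamma>0$ and take the pilot size $m_0=\max\{2,\lceil\lambda^{1/(1+\gamma)}\rceil\}$. The two rules below are those of \cite{SCH}, counted in rounds. We omit their cap at the frame size, since a fixed cap would force $N/C\to0$ as $\omega\to0$.

\subsection{Purely Sequential Procedure}
Rounds are added one at a time until
\begin{equation}\label{N}
N=\min\{n\ge m_0:\ n\ge\lambda(V_n^2+n^{-\gamma})\}.
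\end{equation}
The reported interval is $I_N$, whose width is at most $\omega$.

\subsection{Two-Stage Procedure}
The pilot sample determines the final size
\begin{equation}\label{Q}
Q=\max\{m_0,\lceil\lambda V_{m_0}^2\rceil\},
\end{equation}
and the reported interval is $I_Q$.

\subsection{A variance estimator}
Since $T$ need not have a derivative, we estimate $\xi$ from disjoint blocks, as in \cite{Carl}, using a median to avoid moment conditions. For $n\ge2$, let $b=\lfloor\sqrt n\rfloor$ and $A_i=((i-1)b,ib]$. Put
\begin{equation}\label{V}
V_n=\min\Big\{n,\ \frac{\sqrt{b/2}}{\Phi^{-1}(3/4)}\ \operatorname*{median}_{1\le i\le n/(2b)}\big|T_{A_{2i-1}}-T_{A_{2i}}\big|\Big\}.
\end{equation}

\section{Results}\label{S4}

We begin with a fixed population.

\begin{theorem}\label{T1}
Assume AN1--AN2 and one of the following:
\begin{enumerate}
\item[(a)] $T$ is convex or concave;
\item[(b)] $T$ is quasi-convex and $P(Y<0)>0$, or $T$ is quasi-concave and $P(Y>0)>0$.
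\end{enumerate}
Then \eqref{ucip} holds. Consequently, for all random positive integers $N_n$ with $N_n/n\xrightarrow{P}1$,
\[
r_n(T_{N_n}-T_n)\xrightarrow{P}0\qquad\text{and}\qquad r_{N_n}(T_{N_n}-\theta)\xrightarrow{d}Y .
\]
\end{theorem}

The $N_n$ need not be stopping times, and may depend on the data in any way. The next theorem lets the population change with $n$.

\begin{theorem}\label{T2}
Assume AN3 and one of the following:
\begin{enumerate}
\item[(a)] $T$ is convex;
\item[(b)] $T$ is quasi-convex, AN4 holds, and $\liminf_{t\downarrow0}\Lambda_t((-\infty,x))>0$ for every real $x$.
\end{enumerate}
Then $\max_{|k-n|\le u_n}|Y_{n,k}-Y_{n,n}|\xrightarrow{P}0$ for every sequence of positive integers $u_n=o(n)$. In particular, $Y_{n,N_n}\xrightarrow{d}\Lambda_1$ whenever $N_n\le R_n$ and $N_n/n\xrightarrow{P}1$.
\end{theorem}

Concave and quasi-concave functionals are handled by passing to $-T$. The condition on $\Lambda_t$ in (b) holds for both $T$ and $-T$ if $\Lambda_t$ is centred normal with variance tending to infinity as $t\downarrow0$. This includes the variance $\sigma^2/t-\tau^2$, $\sigma>0$, produced by a finite population correction. The number of strata is unrestricted.

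Part (b) of both theorems comes from the following inequality. It bounds the probability that the running mean enters or leaves a convex set.

\begin{theorem}\label{T3}
Let $Z_1,\dots,Z_R$ be exchangeable, with $R\le\infty$. Let $\mathcal K\subset\mathcal Z$ be a convex set whose indicator is a functional. Put $E_A=\{\bar Z_A\in\mathcal K\}$, $E_k=E_{[k]}$ and $q_k=P(E_k)$. Let $n,u,J$ be positive integers, put $D=4u(2J)^J$, and suppose that $5JD\le\min(n,R-n)$. Define
\[
\kappa=\min_{u\le d\le2D}q_d,\qquad
\Delta=\max_{|j-n|,|k-n|\le D}|q_j-q_k|,\qquad
\rho=\max_{u\le d\le2D}\Cov\big(\ind_{E_d},\ind_{E_{(d,2d]}}\big)^+ .
\]
If $\kappa>0$, then
\begin{equation}\label{main}
P\big\{\ind_{E_k}\text{ is not constant over }|k-n|\le u\big\}\le\frac{44}{\kappa^2}\Big(\frac1{\sqrt J}+\sqrt\rho\Big)+\frac{14\Delta}{\kappa}.
\end{equation}
\end{theorem}

For independent observations $\rho=0$, so the bound depends on the distribution and on $\mathcal K$ only through the fixed-sample probabilities $q_k$.

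For convex functionals at the usual rate, considerably more is true.

\begin{theorem}\label{T4}
Assume AN1. Let $T$ be convex or concave, and suppose that $\sqrt n(T_n-\theta)\xrightarrow{d}Y$, where $Y$ is integrable with mean zero. Then there is a measurable $\psi$ with $E\psi(Z_1)=0$ and $\xi^2=E\psi(Z_1)^2<\infty$ such that, for all $0<a<b<\infty$,
\[
\max_{an\le k\le bn}\sqrt n\,\Big|T_k-\theta-\frac1k\sum_{i=1}^k\psi(Z_i)\Big|\xrightarrow{P}0 .
\]
In particular, $Y\sim N(0,\xi^2)$, and the process $t\sqrt n(T_{\lfloor nt\rfloor}-\theta)$ converges weakly on $[a,b]$ to $\xi$ times a standard Brownian motion.
\end{theorem}

The last theorem concerns the procedures of Section~\ref{S3}.

\begin{theorem}\label{T5}
Assume AN1. Let $T$ be quasi-convex or quasi-concave, and suppose that $\sqrt n(T_n-\theta)\xrightarrow{d}N(0,\xi^2)$ with $\xi>0$. Then the following hold as $\omega\to0$.
\begin{enumerate}
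\item[(i)] For any estimator with $V_n\xrightarrow{a.s.}\xi$, we have $N/C\xrightarrow{a.s.}1$, $Q/C\xrightarrow{a.s.}1$, and
\[
P(\theta\in I_N)\to1-\alpha,\qquad P(\theta\in I_Q)\to1-\alpha .
\]
\item[(ii)] The estimator \eqref{V} satisfies $V_n\xrightarrow{a.s.}\xi$. With this estimator, $E(N)/C\to1$ and $E(Q)/C\to1$.
\end{enumerate}
\end{theorem}

\section{Application to the Gini index and other estimators}\label{S5}

\subsection{The Gini index}
The numerator in \eqref{gini} is concave in $F$ and the denominator is linear. Hence $\{G\ge x\}$ is convex for every $x$, and $G$ is quasi-concave. We use $\widehat G_n=G(\widehat F_n)$, the Lorenz-curve form of the estimator of \cite{SCH}. Under AN1--AN2, Theorem~\ref{T1} applies to any limit of $\widehat G_n$ with mass on $(0,\infty)$, whether or not incomes have a finite variance.

Suppose now that the $Z_i$ are i.i.d.\ probability measures with mean $F$, and that $\int x^2dF<\infty$. Write $G=G(F)$ and $\chi(x)=\int_0^x\{2F(y)-1-G\}\,dy$. Expanding \eqref{gini} gives
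\[
\mu(\widehat F_n)(\widehat G_n-G)=\int\chi\,d(\widehat F_n-F)-\int_0^\infty(\widehat F_n-F)^2dy .
\]
The last integral has expectation at most $n^{-1}\int F(1-F)\,dy$, and $|\chi(x)|\le2x$. Therefore $\sqrt n(\widehat G_n-G)\xrightarrow{d}N(0,\xi^2)$ with $\xi^2=\mu(F)^{-2}\Var(\int\chi\,dZ_1)$. If $\xi>0$, Theorem~\ref{T5} gives consistency and first-order efficiency of both procedures with the estimator \eqref{V}. No density, third moment or equicontinuity assumption is required.

\subsection{Other estimators}
For each of the following functionals, only the fixed-sample limit remains to be checked.

\emph{Lorenz ordinates.} The share of income held by the poorest fraction $p$ equals
\[
\mu(F)^{-1}\sup_y\Big\{py-\int(y-x)^+dF(x)\Big\}.
\]
This is a convex functional divided by a positive linear one, so it is quasi-convex.

\emph{The Theil index.} It is at least $c$ exactly when $\int x\log x\,dF-\mu\log\mu-c\mu\ge0$, where $\mu=\mu(F)$. The left side is concave in $F$, so the index is quasi-concave.

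\emph{Quantiles and real M-estimators.} If $\chi(x,y)$ is nondecreasing in $y$, then $\inf\{y:\int\chi(x,y)\,dF(x)\ge0\}$ is both quasi-convex and quasi-concave. Theorem~\ref{T1} then needs only $P(Y\ne0)>0$. This includes the non-normal limits at power rates that arise when the density vanishes or is unbounded at a quantile; see \cite{Knight}.

\emph{Optimal values and distances.} Shannon entropy and the optimal value $\inf_y\int L(x,y)\,dF(x)$ of a stochastic program are concave. The optimal transport cost from $F$ to a fixed law, and every norm of $F-F_0$, are convex. Whenever they are finite and measurable, Theorem~\ref{T1}(a) applies with no restriction on the limit law.

\section{Discussion on the role of the assumptions}\label{S6}

In this section $Z_i=\delta_{X_i}$, where the $X_i$ are i.i.d.\ with a continuous law. Functionals are defined on finitely supported distributions, and $s(F)$ is the number of support points of $F$. Thus $s(\widehat F_n)=n$ almost surely. A proper mixture has at least as many support points as each of its components.

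\subsection{A negligible remainder is not enough}\label{S61}
Let the $X_i$ be uniform on $(0,1)$, and let $v(F)$ be the fractional part of the sum of the support points of $F$. Put
\[
T(F)=\mu(F)+\ind\{v(F)<s(F)^{-1/2}\}.
\]
The variables $v(\widehat F_n)$ are i.i.d.\ uniform. So the indicator is $o_P(n^{-1/2})$, and $\sqrt n(T_n-1/2)\xrightarrow{d}N(0,1/12)$. Let $N_n$ be the first $k\ge n$ at which the indicator equals one. Then $N_n/n\xrightarrow{P}1$, but $T_{N_n}\xrightarrow{P}3/2$. Some structural hypothesis on $T$ is therefore needed.

\subsection{The sign condition cannot be dropped}
Let the $X_i$ again be uniform, and put $n_j=16^j$ for $j\ge1$. Define $\chi_j(x)=n_j+\lceil n_j^{3/2}x\rceil$ for $x\le1/n_j$, and $\chi_j(x)=-1$ otherwise. Call $F$ \emph{exceptional of order $j$} if $n_j\le s(F)\le4n_j$ and $\int\chi_j\,dF=0$. Put $s^*(F)=4n_j$ in that case, and $s^*(F)=s(F)$ if $F$ is not exceptional. Let $T=(s^*)^{-1/2}$.

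To see that $T$ is quasi-convex, let $F$ be a proper mixture of $F_1$ and $F_2$, and put $t=\min_is^*(F_i)$. If $s(F)\ge t$, then $s^*(F)\ge t$. Otherwise each $F_i$ is exceptional, of an order $j$ with $n_j\le s(F)<t\le4n_j$. The two orders then agree, so $F$ is exceptional of the same order and $s^*(F)\ge t$.

For each $k$ we have $P(\int\chi_j\,d\widehat F_k=0)\le n_j^{-1/2}$. Indeed, some observation must fall below $1/n_j$, and the value of $\chi_j$ at the first one is uniform on $\sqrt{n_j}$ integers. Thus $\sqrt n\,T_n\xrightarrow{P}1$, which is AN2 with $\theta=0$ and $Y=1$.

With probability tending to $e^{-1}$, exactly one of the first $n_j$ observations falls below $1/n_j$, and none of the next $\sqrt{n_j}+1$ does. On that event, $\int\chi_j\,d\widehat F_k=0$ for some $k\in(n_j,n_j+\sqrt{n_j}+1]$, and $\sqrt{n_j}(T_k-T_{n_j})=-1/2$. Hence \eqref{ucip} fails.

\subsection{Quasi-convex estimators need not be asymptotically linear}
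For $v>0$, let $w(v)=\Phi^{-1}(2\Phi(-v))$, so that $w(v)>-v$. Since $\Phi'/\Phi$ is strictly decreasing,
\[
w'(v)=-\frac{(\Phi'/\Phi)(-v)}{(\Phi'/\Phi)(w(v))}<-1 .
\]
So $w(v)+v$ is positive and decreasing, and hence $w(v)/v$ is decreasing. Define
\[
T(F)=s(F)^{-1/2}\,w\big(\sqrt{s(F)/\mu(F)}\big).
\]
This is decreasing in $s$ and increasing in $\mu$. Comparing a mixture with its component of larger mean shows that $T$ is quasi-convex.

Let $X_i=W_i^{-2}$, where the $W_i$ are independent standard normal variables. The $X_i$ are stable with index $1/2$, so $v_n=n(X_1+\dots+X_n)^{-1/2}$ has the law of $|W_1|$. Therefore $\sqrt n\,T_n=w(v_n)$ is exactly standard normal for every $n$, and Theorems~\ref{T1} and~\ref{T5} apply. However, $v_{2n}<2v_n$, so
\[
\sqrt{2n}\,T_{2n}>w\big(2w^{-1}(\sqrt n\,T_n)\big)\quad\text{almost surely}.
\]
The pair $(\sqrt n\,T_n,\sqrt{2n}\,T_{2n})$ thus avoids a fixed nonempty open set. It cannot converge to a bivariate normal law with correlation $2^{-1/2}$, as asymptotic linearity or a Brownian limit would require. So Theorem~\ref{T4} does not extend to quasi-convex functionals.

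\section{Concluding Remarks}\label{S7}

For convex estimators, and for quasi-convex estimators under a sign condition, the fixed-sample limits in AN2 already imply the random central limit theorem for i.i.d.\ observations. In particular, a centred nondegenerate normal limit at rate $\sqrt n$ is all that the first-order theory of bounded-width intervals requires for this class.

The survey applications rely on exchangeable rounds. They do not cover unequal probability sampling without replacement, or allocations between strata that depend on the data. The coverage statements are asymptotic, and we do not claim that they are uniform over all income distributions.

\section{Appendix}
\renewcommand{\theequation}{A.\arabic{equation}}

We give three lemmas and then prove Theorems~\ref{T3}, \ref{T2}, \ref{T1}, \ref{T4} and~\ref{T5}, in that order.

\begin{lemma}\label{L1}
Design II satisfies AN4.
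\end{lemma}

\begin{proof}
Given the selected clusters, the household samples are independent. We may therefore replace $\varphi(\bar Z_A)$ by its conditional expectation given the sets of clusters drawn in the rounds $A$, and likewise for $B$. This keeps the covariance and does not increase the variance.

In stratum $s$, the two sets form a uniformly distributed disjoint pair of subsets of size $a=d\ell_s$. The operator of conditional expectation from one to the other is the normalized adjacency operator of a Kneser graph. Its eigenvalues are $(-1)^j\binom{H_s-a-j}{a-j}/\binom{H_s-a}{a}$ for $0\le j\le a$, with $j=0$ corresponding to the constants \citep{Lov}. For $j\ge1$ their moduli are at most $a/(H_s-a)\le d/(R-d)$. The operator for all strata is the tensor product of these operators, so it obeys the same bound on functions of mean zero.
\end{proof}

The next lemma adapts the argument of \cite{Peres} to subsets of fixed size; see also \citet[Chapter~5]{OD}.

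\begin{lemma}\label{L2}
Let $1\le e\le d\le m/2$ be integers and $f\in\mathbb R^m$. Let $(B,B')$ be uniform among the ordered pairs of $d$-subsets of $[m]$ with $|B\cap B'|=d-e$. Then
\[
P\{f(B)>0\ge f(B')\}\le\tfrac12\lfloor d/e\rfloor^{-1/2}.
\]
\end{lemma}

\begin{proof}
Put $r=\lfloor d/e\rfloor$. From a uniformly random ordering of $[m]$, cut off disjoint blocks: $U_0$ of size $d-re$, and $U_i^+,U_i^-$ of size $e$ for $i\le r$. For $\sigma\in\{\pm1\}^r$, let $B(\sigma)=U_0\cup\bigcup_iU_i^{\sigma_i}$. Let $\sigma^i$ be $\sigma$ with its $i$th sign changed. Every pair $(B(\sigma),B(\sigma^i))$ has the law of $(B,B')$.

Fix the ordering and let $\sigma$ be uniform. Put $\chi(\sigma)=1$ if $f(B(\sigma))>0$, and $\chi(\sigma)=-1$ otherwise. Since $\chi$ is nondecreasing or nonincreasing in each coordinate,
\[
P\{\chi(\sigma)=1,\ \chi(\sigma^i)=-1\}=\tfrac12|E\{\chi(\sigma)\sigma_i\}| .
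\]
By Bessel's inequality, $\sum_i|E\{\chi(\sigma)\sigma_i\}|\le\sqrt r$. Averaging over $i$ and over the ordering gives the result.
\end{proof}

\begin{lemma}\label{L3}
Let $Z_1,\dots,Z_R$ be exchangeable, let $Y_A$ be a convex functional of $\bar Z_A$, and put $Y_k=Y_{[k]}$. For each finite $k\le R$ there is a unique vector $f^{(k)}$ of least norm among the $f\in\mathbb R^k$ satisfying
\begin{equation}\label{sub}
f([k])=0,\qquad Y_A\ge Y_k+f(A)/|A|\quad\text{for all nonempty }A\subset[k].
\end{equation}
It is measurable, and permuting $Z_1,\dots,Z_k$ permutes its coordinates in the same way.

Put $\Gamma_k=\|f^{(k)}\|/k$. Let $B$ be an event determined by $Z_1,\dots,Z_R$ and invariant under permutations of the first $k$ of them. If $k$ exceeds an absolute constant, then for all $x,\varepsilon>0$ and $1\le j\le k$,
\begin{align}
P(B,\ \Gamma_k>x)&\le\frac{100}{k}\sum_{k/8\le i\le k}P(B,\ Y_i-Y_k>x/16),\label{big}\\
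P\Big(B,\ \Gamma_k\le x,\ \min_{j\le i\le k}Y_i<Y_k-\varepsilon\Big)&\le\frac{2x^2(k-j)}{j\varepsilon^2}\,P(B).\label{small}
\end{align}
\end{lemma}

\begin{proof}
The functional, evaluated at $\sum_{i\le k}p_iZ_i$, is a finite convex function of $p$ on the simplex. A subgradient at the barycentre, centred to have sum zero, satisfies \eqref{sub}. So \eqref{sub} defines a nonempty polyhedron. Its point of least norm is unique and is a Borel function of the finitely many $Y_A$. Uniqueness gives the statement about permutations.

To prove \eqref{big}, fix the data and suppose that $f=f^{(k)}\ne0$. Draw $p$ uniformly from $(0,1)$, and form $A$ by keeping each element of $[k]$ independently with probability $p$. Then $|A|$ is uniform on $\{0,\dots,k\}$, and $A$ is uniform given its size.

Condition on a value $p\in[1/4,3/4]$. The variable $X=f(A)$ has mean zero and variance $v=p(1-p)\|f\|^2\ge3\|f\|^2/16$. The fourth Bernoulli cumulant $p(1-p)\{1-6p(1-p)\}$ is negative, so $EX^4\le3v^2$. By H\"older's inequality,
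\[
EX^+=\tfrac12E|X|\ge\sqrt{v/12}\ge\|f\|/8 .
\]
The Paley--Zygmund inequality, applied to $X^+$, now gives $P(X>\|f\|/16)\ge1/48$.

The event $p\in[1/4,3/4]$ has probability $1/2$, and $P(p\ge1/4,\ |A|<k/8)\to0$ as $k\to\infty$. Hence, for large $k$, with probability at least $1/100$ we have both $|A|\ge k/8$ and $f(A)>\|f\|/16$. In that case $Y_A-Y_k>\Gamma_k/16$ by \eqref{sub}. Integrating over $B\cap\{\Gamma_k>x\}$ and using exchangeability gives \eqref{big}.

To prove \eqref{small}, fix the data and order $[k]$ uniformly at random. The averages of $f$ over the first $i$ elements form a reverse martingale with mean zero. At $i=j$ its variance is
\[
\Gamma_k^2\,\frac{k(k-j)}{j(k-1)}\le\frac{2\Gamma_k^2(k-j)}{j}.
\]
Apply Doob's maximal inequality and \eqref{sub}, and integrate over the invariant event $B\cap\{\Gamma_k\le x\}$.
\end{proof}

\medskip
\noindent\textbf{Proof of Theorem~\ref{T3}.}
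Put $\eta=J^{-1/2}+\sqrt\rho$ and $s=\frac12J^{-1/2}+\sqrt\rho$. Let $A_1,\dots,A_J$ be disjoint index sets of a common size $d\in[u,2D]$. The average of the $\ind_{E_{A_l}}$ has mean at least $\kappa$ and variance at most $1/(4J)+\rho\le s^2$. So every random variable $w\in[0,1]$ satisfies
\begin{equation}\label{avg}
\frac1J\sum_{l=1}^JE\big(w\ind_{E_{A_l}}\big)\ge\kappa E(w)-s .
\end{equation}

\emph{Step 1: leaving $\mathcal K$ at one scale.}
Fix $m$ with $|m-n|\le3u$. Let $h=\ind_{E_m^c}$ and $g_j=E(h\mid Z_1,\dots,Z_j)$. Define the times
\[
j_l=n-4u(2J)^l,\qquad 0\le l\le J,
\]
which do not depend on $m$. Fix $l\ge1$, and put $d=m-j_l$ and $e=m-j_{l-1}$. The hypotheses give
\[
u\le e,\qquad Je\le d\le2D,\qquad (J+1)d\le m,\qquad m+Jd\le R .
\]
Let $B=(m-d,m]$ and $B'=[e]\cup(m-d,m-e]$. These are $d$-sets with $d-e$ common elements. Write $a=\ind_{E_{m-d}}$ and $b=\ind_{E_{B'}}$. We bound $E(hab)$ from above and from below.

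Fix data for which $E_m$ fails. Then the vector $\ind_{[m]}\in\mathbb R^m$ is not a nonnegative combination of the vectors $\ind_A$, $A\subset[m]$, for which $E_A$ occurs. Otherwise $\bar Z_{[m]}$ would be a convex combination of points of $\mathcal K$. By Farkas' lemma, there is $f\in\mathbb R^m$ such that $f([m])>0$, while $f(A)\le0$ whenever $E_A$ occurs.

Let $\pi$ be a permutation of $[m]$. If $E_{[m]\setminus\pi B}$ and $E_{\pi B'}$ both occur, then $f(\pi B)>0\ge f(\pi B')$. By Lemma~\ref{L2}, this happens for a fraction at most $\frac12J^{-1/2}$ of the permutations. The bound is pointwise in the data, so $f$ need not be chosen measurably. By exchangeability,
\begin{equation}\label{up}
E(hab)\le\tfrac12J^{-1/2}.
\end{equation}

For the lower bound, note that $a$ and $b$ depend only on $Z_1,\dots,Z_{m-e}$. Hence
\[
E(hab)=E(g_{m-e}ab)\ge E(g_{m-d}ab)-\|g_{m-e}-g_{m-d}\|_{L^2}.
\]
The variable $w=g_{m-d}a$ is a symmetric function of $Z_1,\dots,Z_{m-d}$, and $E(w)=P(E_{m-d}\setminus E_m)$. So $E(wb)$ is unchanged if $B'$ is replaced by any set with $e$ elements inside $[m-d]$ and $d-e$ elements outside it. There are $J$ disjoint sets of this kind, and \eqref{avg} gives $E(wb)\ge\kappa E(w)-s$. Together with \eqref{up}, this yields
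\begin{equation}\label{scale}
\kappa P(E_{j_l}\setminus E_m)\le\tfrac12J^{-1/2}+s+\|g_{j_{l-1}}-g_{j_l}\|_{L^2}.
\end{equation}

\emph{Step 2: two fixed times.}
The martingale increments in \eqref{scale} are orthogonal, and their squared norms sum to at most $\Var(h)\le1/4$. The average of their norms is therefore at most $\frac12J^{-1/2}$, and
\[
\frac1J\sum_{l=1}^JP(E_{j_l}\setminus E_m)\le\frac{3\eta}{2\kappa}.
\]
Since $P(E_j\triangle E_m)=2P(E_j\setminus E_m)+q_m-q_j$, the average of $P(E_{j_l}\triangle E_m)$ over $l$ is at most $3\eta/\kappa+\Delta$. The same times $j_l$ serve for every $m$, so the triangle inequality gives
\begin{equation}\label{pair}
p_*:=\max_{|m-n|,|m'-n|\le3u}P(E_m\triangle E_{m'})\le\frac{6\eta}{\kappa}+2\Delta .
\end{equation}

\emph{Step 3: all times in the window.}
Let $W=\{k:|k-n|\le u\}$. If $\ind_{E_k}$ is not constant on $W$, then one of the events
\[
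E_{n-u}\setminus E_{n+u},\qquad U=E_{n-u}^c\cap\bigcup_{k\in W}E_k,\qquad U'=E_{n+u}\cap\bigcup_{k\in W}E_k^c
\]
occurs. The first has probability at most $p_*$.

Partition $U$ into events $U_k$, according to the first $k\in W$ at which $E_k$ occurs. For $u<d\le2u$, convexity gives $U_k\cap E_{(k,k+d]}\subset E_{k+d}$. Therefore
\[
\sum_{d=u+1}^{2u}\sum_{k\in W}P(U_k\cap E_{(k,k+d]})\le\sum_{j=n+1}^{n+3u}P(E_j\setminus E_{n-u})\le3up_* .
\]
The event $U_k$ depends only on $Z_1,\dots,Z_k$. By exchangeability, $(k,k+d]$ may be replaced on the left by any of $J$ disjoint $d$-sets lying beyond $n+u$, the same sets for all $k$. By \eqref{avg} with $w=\ind_U$, the left side is at least $u\{\kappa P(U)-s\}$. Hence $P(U)\le(3p_*+\eta)/\kappa$.

Partition $U'$ into events $U'_k$, according to the last $k\in W$ at which $E_k$ fails. Convexity now gives $U'_k\cap E_{(k-d,k]}\subset E_{k-d}^c$, so
\[
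\sum_{d=u+1}^{2u}\sum_{k\in W}P(U'_k\cap E_{(k-d,k]})\le\sum_{j=n-3u}^{n-1}P(E_{n+u}\setminus E_j)\le3up_* .
\]
The event $U'_k$ is invariant under permutations of $Z_1,\dots,Z_k$. So $(k-d,k]$ may be replaced by any of $J$ fixed disjoint $d$-subsets of $[n-u]$. As before, $P(U')\le(3p_*+\eta)/\kappa$.

The three probabilities sum to at most $(7p_*+2\eta)/\kappa$, and \eqref{pair} gives \eqref{main}. \qed

\medskip
\noindent\textbf{Proof of Theorem~\ref{T2}.}
\emph{(a)} Write $Y_k$ for $Y_{n,k}$, and put $j=n-u_n$ and $m=n+u_n$. By AN3 and a subsequence argument,
\begin{equation}\label{tight}
\lim_{x\to\infty}\limsup_{n\to\infty}\max_{j/8\le i\le m}P(|Y_i|>x)=0 .
\end{equation}
Apply Lemma~\ref{L3} with $k=m$ and $B$ the sure event. By \eqref{big} and \eqref{tight}, $\Gamma_m=O_P(1)$. Then \eqref{small} gives
\begin{equation}\label{low}
\min_{j\le i\le m}Y_i\ge Y_m-o_P(1).
\end{equation}
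Any subsequential limit $(Y',Y'')$ of $(Y_j,Y_m)$ therefore satisfies $Y'\ge Y''$. Both coordinates have law $\Lambda_1$, so $Y'=Y''$ almost surely. Hence $Y_j-Y_m\xrightarrow{P}0$.

For the upper bound, let $B_k$ be the event that $k$ is the last index in $\{j,\dots,m\}$ with $Y_k>Y_m+2\varepsilon$. These events are disjoint, and $B_k$ is invariant under permutations of the first $k$ observations. On $B_k$, either $Y_j<Y_k-\varepsilon$ or $Y_j>Y_m+\varepsilon$. Summing \eqref{big} and \eqref{small} over $k$, we obtain
\[
P\Big(\max_{j\le k\le m}Y_k>Y_m+2\varepsilon\Big)\le\frac{100}{j}\sum_{j/8\le i\le m}P\Big(Y_i-Y_m>\frac x{16}\Big)+\frac{4x^2u_n}{j\varepsilon^2}+P(Y_j>Y_m+\varepsilon).
\]
Let $n\to\infty$ and then $x\to\infty$, using \eqref{tight}. With \eqref{low}, this proves the first assertion.

\emph{(b)} Let $x$ be a continuity point of $\Lambda_1$, and put $\kappa_0=\frac12\liminf_{t\downarrow0}\Lambda_t((-\infty,x))>0$. Fix $J$. We apply Theorem~\ref{T3} with $u=\lfloor\delta n\rfloor$ and
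\[
\mathcal K=\{z:\ r_n(T(z)-\theta_n)\le x\}.
\]
Here $D/n\to4\delta(2J)^J$, so $5JD\le\min(n,R_n-n)$ for small $\delta$ and large $n$. The quantities in \eqref{main} behave as follows.

First, for small $\delta$ we have $\kappa\ge\kappa_0$ for all large $n$. Indeed, any sequence $d\in[u,2D]$ has a subsequence along which $d/n$ tends to some $t\in[\delta,8\delta(2J)^J]$. Along it, $\liminf q_d\ge\Lambda_t((-\infty,x))>\kappa_0$. Second, AN4 gives $\lim_{\delta\downarrow0}\limsup_n\rho=0$. Third, $\lim_{\delta\downarrow0}\limsup_n\Delta=0$. Otherwise a diagonal argument would produce a sequence with $k(n)/n\to1$ along which $P(Y_{n,k(n)}\le x)$ does not tend to $\Lambda_1((-\infty,x])$, contrary to AN3.

Since $u_n\le u$ for large $n$, letting $n\to\infty$ and then $\delta\downarrow0$ in \eqref{main} gives
\[
\limsup_{n\to\infty}P\big\{\ind(Y_{n,k}\le x)\text{ is not constant over }|k-n|\le u_n\big\}\le\frac{44}{\kappa_0^2\sqrt J}.
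\]
As $J$ is arbitrary, this probability tends to zero.

Now choose continuity points $x_0<\dots<x_L$ of $\Lambda_1$, with gaps less than $\varepsilon$ and $\Lambda_1((x_0,x_L])>1-\varepsilon$. Suppose that $Y_{n,n}\in(x_0,x_L]$ and that all $L+1$ indicators are constant over the window. Then all the $Y_{n,k}$ lie in the same interval $(x_{i-1},x_i]$. Hence $\limsup_nP(\max_{|k-n|\le u_n}|Y_{n,k}-Y_{n,n}|>\varepsilon)\le\varepsilon$ for every $\varepsilon>0$, which proves the first assertion.

In both cases, if $N_n/n\xrightarrow{P}1$, there is $u_n=o(n)$ with $P(|N_n-n|>u_n)\to0$. This gives the second assertion. \qed

\medskip
\noindent\textbf{Proof of Theorem~\ref{T1}.}
Replacing $T$ by $-T$ if necessary, we may assume that $T$ is convex in (a), and quasi-convex with $P(Y<0)>0$ in (b). Take $Z_{n,i}=Z_i$, $R_n=\infty$ and $\theta_n=\theta$. Then AN4 holds by independence, and AN3 holds with $\Lambda_t$ the law of $t^{-\beta}Y$. For every $x$,
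\[
\liminf_{t\downarrow0}\Lambda_t((-\infty,x))=\liminf_{t\downarrow0}P(Y<xt^\beta)\ge P(Y<0).
\]
So Theorem~\ref{T2} applies. Its conclusion, holding for all $u_n=o(n)$, is equivalent to \eqref{ucip} by a diagonal argument. The remaining assertions follow because $r_{N_n}/r_n\xrightarrow{P}1$. \qed

\medskip
\noindent\textbf{Proof of Theorem~\ref{T4}.}
We may assume that $T$ is convex. We first construct an additive minorant, in analogy with the decomposition of subadditive processes by \cite{King}.

\emph{Step 1: construction of $\psi$.}
Let $f^{(k)}$ be the vector of Lemma~\ref{L3} for $Y_A=T_A$. The variables $\sqrt k(T_i-T_k)$, $k/8\le i\le k$, are uniformly tight, so \eqref{big} gives $\|f^{(k)}\|=O_P(\sqrt k)$. Choose $L$ such that the symmetric event
\[
B_k=\{\|f^{(k)}\|^2\le Lk,\ |T_k-\theta|\le k^{-1/4}\}
\]
has probability at least $1/2$ for all large $k$. Put $w_k=\ind_{B_k}/P(B_k)$ and $\zeta_{k,i}=w_kf_i^{(k)}$. By exchangeability and $f^{(k)}([k])=0$, we have $E\zeta_{k,i}=0$ and $E\zeta_{k,i}^2\le2L$. Also, $E(\zeta_{k,i}\mid Z_i)=\psi_k(Z_i)$ for a function $\psi_k$ that does not depend on $i$. Along a subsequence, $\psi_k$ converges weakly in $L^2$ to some $\psi$, and $E\psi(Z_1)=0$.

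Fix $n$, and let $\mathcal F_n=\sigma(Z_1,\dots,Z_n)$. Multiply \eqref{sub}, with $A=[n]$, by $w_k$ and condition on $\mathcal F_n$. This gives
\begin{equation}\label{cond}
E(w_k\mid\mathcal F_n)\,(T_n-\theta+k^{-1/4})\ge\frac1n\sum_{i=1}^nE(\zeta_{k,i}\mid\mathcal F_n).
\end{equation}
We use a standard projection argument for symmetric functions; compare \cite{DKS}. Let $A$ range over disjoint $(n-1)$-subsets of $(1,k]$. The variables $E(\zeta_{k,1}\mid Z_1,(Z_i)_{i\in A})-\psi_k(Z_1)$ are projections of $\zeta_{k,1}$ on mutually orthogonal subspaces, and they have equal norms. By Bessel's inequality,
\[
\|E(\zeta_{k,1}\mid\mathcal F_n)-\psi_k(Z_1)\|_{L^2}^2\le2L/\lfloor(k-1)/n\rfloor\to0\qquad\text{as }k\to\infty .
\]
The same holds for each $i\le n$, and similarly $E(w_k\mid\mathcal F_n)\to1$ in $L^2$. Integrate \eqref{cond} over any event of $\mathcal F_n$ on which $T_n$ is bounded, and let $k\to\infty$ along the subsequence. We conclude that
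\begin{equation}\label{minor}
T_n-\theta\ge\bar\psi_n:=\frac1n\sum_{i=1}^n\psi(Z_i)\qquad\text{almost surely, for every }n .
\end{equation}

\emph{Step 2: fixed sample sizes.}
By the central limit theorem, $\sqrt n\,\bar\psi_n\xrightarrow{d}N(0,\xi^2)$. In any subsequential limit of $\sqrt n(T_n-\theta,\bar\psi_n)$, the coordinates are ordered by \eqref{minor}, and both have mean zero. They are therefore equal. Hence $\sqrt n(T_n-\theta-\bar\psi_n)\xrightarrow{P}0$.

\emph{Step 3: uniformity.}
Put $Y_k=\sqrt n(T_k-\theta-\bar\psi_k)\ge0$. This is a convex functional of the average of the pairs $(Z_i,\psi(Z_i))$, so Lemma~\ref{L3} applies to it. Let $j=\lceil an\rceil$. As in the proof of Theorem~\ref{T2}(a), decompose according to the last $k\in[j,bn]$ with $Y_k>2\varepsilon$. This gives
\[
P\Big(\max_{j\le k\le bn}Y_k>2\varepsilon\Big)\le\frac{100}{j}\sum_{j/8\le i\le bn}P\Big(Y_i>\frac x{16}\Big)+\frac{2x^2b}{a\varepsilon^2}+P(Y_j>\varepsilon).
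\]
By Step 2, the first and last terms tend to zero for each $x>0$. Letting $x\downarrow0$ proves the uniform expansion, and Donsker's theorem gives the Brownian limit. \qed

\medskip
\noindent\textbf{Proof of Theorem~\ref{T5}.}
\emph{(i)} Since $V_n\to\xi$ almost surely, $N$ is almost surely finite. As $\omega\to0$, we have $m_0\to\infty$ and $m_0/C\to0$. For small $\omega$, the definitions \eqref{N} and \eqref{Q} give
\begin{equation}\label{sand}
\lambda V_N^2\le N\le m_0+1+\lambda\{V_{N-1}^2+(N-1)^{-\gamma}\},\qquad
\lambda V_{m_0}^2\le Q\le m_0+1+\lambda V_{m_0}^2 .
\end{equation}
So $N/C\to1$ and $Q/C\to1$ almost surely. The normal limit satisfies the sign condition of Theorem~\ref{T1}(b), and hence \eqref{ucip} holds. Applying it at $n=\lceil C\rceil$, together with Slutsky's theorem, gives $\sqrt N(T_N-\theta)/V_N\xrightarrow{d}N(0,1)$. The same holds for $Q$.

\emph{(ii)} The variables $\sqrt{b/2}\,|T_{A_{2i-1}}-T_{A_{2i}}|/\Phi^{-1}(3/4)$ are i.i.d., and their number is of order $\sqrt n$. Their common law converges to a continuous law whose unique median is $\xi$. By Hoeffding's inequality, for each $\varepsilon>0$ there is $c>0$ such that
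\begin{equation}\label{hoef}
P(|V_n^2-\xi^2|>\varepsilon\xi^2)\le2e^{-c\sqrt n}\qquad\text{for all large }n .
\end{equation}
The Borel--Cantelli lemma gives $V_n\to\xi$ almost surely. Since $V_n\le n$, inequality \eqref{hoef} also gives $E(V_n^2)\to\xi^2$. So $E(Q)/C\to1$ by \eqref{sand}.

Finally, let $\omega$ be small and $n\ge(1+2\varepsilon)C$. Then $N>n$ implies $V_n^2>(1+\varepsilon)\xi^2$. Hence
\[
E(N)\le(1+2\varepsilon)C+1+\sum_{n\ge C}2e^{-c\sqrt n},
\]
and $\limsup E(N)/C\le1$. Fatou's lemma gives $\liminf E(N)/C\ge1$. \qed

\end{document}
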